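# When Two-Armed Bandits with a Goal Have Optimal Strategies: A Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A fortune moves up or down by one at each pull of one of two arms, and is to be brought to $G$ without falling to $g$. One arm has a known success probability, and that of the other has an arbitrary prior distribution. Berry and Fristedt (1980) determined exactly when an optimal strategy exists. We give a simpler, self-contained proof of their characterization, for all priors and for finite or infinite goals. The difficult case reduces to one inequality and Fatou's lemma, and no convergence of posterior distributions is needed. We also recover their result that the unknown arm need only be used on an interval of fortunes.

*Key words and phrases:* bandits with a goal, gambler's ruin, existence of optimal strategies, conserving strategies.

## 1. Introduction.

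A gambler starts with an integer fortune $k$ strictly between two goals $g$ and $G$, each an integer or infinite. At every stage he pulls the right arm $\mathcal R$ or the left arm $\mathcal L$, gaining one unit on a success and losing one on a failure. The success probability of $\mathcal L$ is a known number $\lambda\in(0,1)$. That of $\mathcal R$ is a random variable $\rho$ with distribution $R$ on $[0,1]$. Given $\rho$, all outcomes are independent. Let $X_1,X_2,\ldots\in\{-1,1\}$ be the successive outcomes that $\mathcal R$ would give, whether or not they are all used.

The fortune after $n$ stages is $k_n$. Play stops at a finite goal, and the fortune then stays there. The gambler *wins* on the event $W=[k_n\to G]$.

**DEFINITION 1.1.** A *strategy* chooses an arm after each finite history. Let $U(k,R)$ be the supremum of $P(W)$ over strategies. A strategy is *$\varepsilon$-optimal* if $P(W)\ge U(k,R)-\varepsilon$, and *optimal* if $P(W)=U(k,R)$.

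Let $u(k,p)$ be the probability of winning with a single arm of success probability $p$. Then $u(k,0)=0$, and for $p>0$ the classical gambler's ruin formulas are as follows, with $r=(1-p)/p$.

| Goals | $u(k,p)$ |
|---|---|
| both finite | $(1-r^{k-g})/(1-r^{G-g})$ if $p\ne\frac12$; otherwise $(k-g)/(G-g)$ |
| only $g$ finite | $1-r^{k-g}$ if $p>\frac12$; otherwise $0$ |
| only $G$ finite | $r^{k-G}$ if $p<\frac12$; otherwise $1$ |
| neither finite | $1$ if $p>\frac12$; otherwise $0$ |

We set $u=U=1$ at a finite $G$, and $u=U=0$ at a finite $g$.

**EXAMPLE 1.1.** Take $g=-\infty$, $G=0$, $\lambda=\frac13$, and let $\rho$ be $0$ or $1$ with equal probabilities. A gambler who knew $\rho$ could win with probability $(1+2^k)/2$. One who does not can do nearly as well by saving $\mathcal R$ for very low fortunes. By Theorem 3.2 below, he has no optimal strategy. Yet one exists as soon as any positive prior mass is moved to the point $\frac25$. ∎

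The main general result of Berry and Fristedt (1980) is the characterization of existence in their Theorems 3.1 and 3.2, which their Theorem 3.3 supplements. We prove all three, under the same numbers. Their explicit solutions for special priors are not treated here.

Theirs is the only earlier proof we know. Its hard case is $g=-\infty$, $G<\infty$, $\lambda<\frac12$, $R((\lambda,\frac12))>0$, which takes four steps:

1. An estimate with two auxiliary constants excludes $\mathcal L$ when certain posterior odds are small.
2. A second estimate shows that $\mathcal R$ is pulled infinitely often if $k_n\to-\infty$.
3. On that event the odds are shown to tend to zero when $\rho\ge\frac12$.
4. Convergence of the posterior to the point mass at $\rho$ is used to verify an optimality criterion.

Here one inequality and Fatou's lemma replace the first three steps (Lemma 3.1), and it does not matter how often $\mathcal R$ is pulled. The fourth step disappears because we take expectations before passing to the limit (Lemma 2.3).

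Several ideas are retained from Berry and Fristedt: the bounds (2.1) and their comparison after a pull of $\mathcal L$, the aim of showing that the event $B$ below is null, the threshold rule, the reason for nonexistence, and the interchange of pulls. Proving optimality from conservation and a condition at infinity is the method of Dubins and Savage (1976) and Sudderth (1972).

Related work on countable state spaces includes Ornstein (1969), on nearly optimal stationary strategies, and Brožek (2011), who obtains optimal strategies for reaching a target when the values have no positive accumulation point. That condition fails in the hard case whenever $R([\frac12,1])>0$. Guilmant et al. (2026) study the avoidance of ruin when all distributions are known. None of these results is used below. Beyond the table, we need only standard limit theorems and the recurrence of symmetric simple random walk.

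Section 2 collects elementary facts. Section 3 proves the theorems.

## 2. Preliminaries.

Suppose $\mathcal R$ has given $s_n$ successes and $f_n$ failures in the first $n$ stages. The posterior distribution $R_n$ of $\rho$ satisfies

$$R_n(dp)\propto \ell_n(p)\,R(dp),\qquad \ell_n(p)=p^{s_n}(1-p)^{f_n}.$$

**DEFINITION 2.1.** A class of distributions is *closed under sampling* if it contains all possible posteriors of its members. A *scheme* $\Psi$ names an arm for each pair $(k,R)$, and induces the strategy that pulls $\Psi(k_n,R_n)$ at stage $n+1$. It is *optimal* (or *$\varepsilon$-optimal*) *for* such a class if the induced strategy is so for every initial $k$ and every $R$ in the class.

For a fixed strategy, let $w(p)$ be the probability of winning when $\rho=p$. Thus $P(W)=\int w\,dR$.

**LEMMA 2.1.** *Every strategy satisfies $w(p)\le u(k,p\vee\lambda)$. Hence*

$$\int u(k,p)\,R(dp)\ \le\ U(k,R)\ \le\ \int u(k,p\vee\lambda)\,R(dp).\tag{2.1}$$

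**PROOF.** Fix $\rho=p$ and take independent uniform variables $\xi_n$ on $[0,1]$. Generate the play by calling the $n$th pull a success if $\xi_n$ is at most the success probability of the arm pulled. While play lasts, the fortune never exceeds the walk from $k$ that steps up exactly when $\xi_n\le p\vee\lambda$. So that walk wins whenever the gambler does. The lower bound in (2.1) comes from always pulling $\mathcal R$. ∎

For a function $F$ of fortune and distribution, and $g<k<G$, write $\mathcal LF(k,R)$ and $\mathcal RF(k,R)$ for the expectation of $F(k_1,R_1)$ when the indicated arm is pulled at $(k,R)$. In particular,

$$\mathcal LF(k,R)=\lambda F(k+1,R)+(1-\lambda)F(k-1,R).$$

A strategy consists of a first arm and a freely chosen continuation after each outcome. So $\mathcal LU$ and $\mathcal RU$ are the suprema of $P(W)$ over strategies beginning with the respective arms, and

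$$U=\mathcal LU\vee\mathcal RU.\tag{2.2}$$

**DEFINITION 2.2.** An arm is *conserving* at $(k,R)$ if it attains the maximum in (2.2). A strategy is *conserving* if, almost surely, each arm it pulls is conserving at the current $(k_n,R_n)$.

The goals and $\lambda$ fall into exactly one of four cases:

- (i) $G=\infty$ and $\lambda\le\frac12$;
- (ii) $g=-\infty$, $\lambda\ge\frac12$, and (i) fails;
- (iii) $g>-\infty$, and (i) fails;
- (iv) $g=-\infty$, $G<\infty$, and $\lambda<\frac12$.

By the table, $u(\cdot,\lambda)$ is identically $0$ in case (i), identically $1$ in case (ii), and strictly increasing in cases (iii) and (iv).

**LEMMA 2.2.** *In cases (iii) and (iv), under any strategy, $k_n$ tends almost surely to $g$ or to $G$.*

**PROOF.** Fix $\rho=p$. Since $u(j,\lambda)=\lambda u(j+1,\lambda)+(1-\lambda)u(j-1,\lambda)$, the expected increment of $u(k_n,\lambda)$ at fortune $j$ is zero under $\mathcal L$. Under $\mathcal R$ it is

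$$(p-\lambda)\,[u(j+1,\lambda)-u(j-1,\lambda)].\tag{2.3}$$

So $u(k_n,\lambda)$ is a bounded submartingale or supermartingale, and it converges almost surely. As $u(\cdot,\lambda)$ is strictly increasing and the steps are $\pm1$, no fortune in $(g,G)$ is visited infinitely often. The assertion follows. ∎

The only obstacle to the optimality of a conserving strategy is the event

$$B=[\,k_n\to-\infty,\ \rho\ge\tfrac12\,].$$

**LEMMA 2.3.** *In cases (iii) and (iv), a conserving strategy satisfies $U(k,R)\le P(W)+P(B)$.*

**PROOF.** Under a conserving strategy, $EU(k_n,R_n)$ does not depend on $n$. Apply (2.1) at $(k_n,R_n)$. Since $R_n$ is the conditional distribution of $\rho$ given the history,

$$U(k,R)=EU(k_n,R_n)\le E\int u(k_n,p\vee\lambda)\,R_n(dp)=Eu(k_n,\rho\vee\lambda).$$

The variables $u(k_n,\rho\vee\lambda)$ are at most $1$. By Lemma 2.2 and the table, they tend to $0$ almost surely outside $W\cup B$. Bounded convergence finishes the proof. ∎

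Finally, for every strategy,

$$P(B\text{ occurs and }\mathcal L\text{ is pulled only finitely often})=0.\tag{2.4}$$

Indeed, on this event $X_1+\cdots+X_m\to-\infty$, which has probability zero given any value $\rho\ge\frac12$.

## 3. Optimal Schemes; Existence and Form.

**THEOREM 3.1.** *If $g>-\infty$, or $G=\infty$, or $\lambda\ge\frac12$, then some scheme is optimal for the class of all distributions.*

**PROOF.** The hypothesis excludes only case (iv). In case (i), $u(k,p\vee\lambda)=u(k,p)$ for all $p$, so always pulling $\mathcal R$ is optimal by (2.1). In case (ii), always pulling $\mathcal L$ wins almost surely. In case (iii), $B$ is empty, so by Lemma 2.3 any scheme that chooses conserving arms is optimal. ∎

Case (iv) rests on the next lemma.

**LEMMA 3.1.** *In case (iv), if $R((\lambda,\frac12))>0$, then every conserving strategy is optimal.*

**PROOF.** By Lemma 2.3 and (2.4), it suffices to show that $\mathcal L$ is pulled only finitely often, almost surely on $B$.

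If $\mathcal L$ is conserving at $(j,Q)$, then $U(j,Q)=\mathcal LU(j,Q)$, and (2.1) gives

$$\int u(j,p)\,Q(dp)\le\int\big[\lambda u(j+1,p\vee\lambda)+(1-\lambda)u(j-1,p\vee\lambda)\big]\,Q(dp).$$

For $p\ge\frac12$ both integrands equal $1$. For $p\le\lambda$ the left one is nonnegative and the right one is $u(j,\lambda)$. For $\lambda<p<\frac12$ the right one is $(1-c(p))\,u(j,p)$, where

$$c(p)=1-\lambda\frac{1-p}{p}-(1-\lambda)\frac{p}{1-p}=\frac{(p-\lambda)(1-2p)}{p(1-p)}>0.$$

Therefore

$$\int_{(\lambda,1/2)}c(p)\,u(j,p)\,Q(dp)\le u(j,\lambda)\,Q([0,\lambda]).$$

Take $(j,Q)=(k_n,R_n)$, cancel the normalizing constant of $R_n$, and put $M_n=\max_{[0,\lambda]}\ell_n>0$. We find that whenever $\mathcal L$ is pulled at stage $n+1$,

$$\int_{(\lambda,1/2)}c(p)\ \frac{u(k_n,p)}{u(k_n,\lambda)}\ \frac{\ell_n(p)}{M_n}\ R(dp)\ \le\ 1.\tag{3.1}$$

Fix a sample point in $B$ at which the frequency of successes in $X_1,X_2,\ldots$ tends to $\rho$. By the strong law, almost every point of $B$ qualifies. Let $p\in(\lambda,\frac12)$.

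The first ratio in (3.1) tends to infinity, because $k_n\to-\infty$ and

$$\frac{u(k_n,p)}{u(k_n,\lambda)}=\left(\frac{p(1-\lambda)}{\lambda(1-p)}\right)^{G-k_n}.$$

The second ratio stays away from zero. If $\mathcal R$ is pulled finitely often, it is eventually a positive constant. Otherwise the mode $s_n/(s_n+f_n)$ of $\ell_n$ tends to $\rho>p$, so eventually $\ell_n$ increases on $[0,p]$ and the ratio is at least $1$.

Thus the integrand tends to infinity throughout $(\lambda,\frac12)$, a set of positive $R$-measure. By Fatou's lemma, so does the integral. Hence (3.1) holds for only finitely many $n$. ∎

**THEOREM 3.2.** *Let $g=-\infty$, $G<\infty$, and $\lambda<\frac12$, and put*

$$\mathbf R_3=\{R:R((\lambda,\tfrac12))>0\},\quad \mathbf R_4=\{R:R([0,\lambda])=1\},\quad \mathbf R_5=\{R:R([\lambda,1])=1\}.$$

*(a) Some scheme is optimal for $\mathbf R_3\cup\mathbf R_4\cup\mathbf R_5$.*

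*(b) For every $\varepsilon>0$, some scheme is $\varepsilon$-optimal for the class of all distributions.*

*(c) If $R\notin\mathbf R_3\cup\mathbf R_4\cup\mathbf R_5$, no strategy is optimal, whatever the initial fortune.*

**PROOF.** A posterior has a density with respect to $R$ that is positive on $(0,1)$. So the three classes, and the complement of $\mathbf R_3$, are closed under sampling. On $\mathbf R_3$ let the schemes in (a) and (b) choose conserving arms. They are optimal there by Lemma 3.1. From now on assume $R\notin\mathbf R_3$, so that almost surely $\rho\le\lambda$ or $\rho\ge\frac12$.

(a) Choose $\mathcal R$ if $R\in\mathbf R_5$, and $\mathcal L$ otherwise. Starting in $\mathbf R_5$, the gambler always pulls $\mathcal R$. Starting in $\mathbf R_4\setminus\mathbf R_5$, he always pulls $\mathcal L$. Either way he attains the upper bound in (2.1).

(b) Fix $k^*<G$ with $u(k^*,\lambda)\le\varepsilon$. Choose $\mathcal L$ at fortunes above $k^*$, and $\mathcal R$ at the others. By (2.4), $P(B)=0$. So by Lemma 2.2 the gambler wins almost surely on $[\rho\ge\frac12]$.

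Whatever the value of $\rho$, he plays like someone who always pulls $\mathcal L$ until the fortune is first at most $k^*$. The probability that such a player visits one of these fortunes and still wins is at most $\varepsilon$. Hence $w(p)\ge u(k,\lambda)-\varepsilon$.

Together these facts give $w(p)\ge u(k,p\vee\lambda)-\varepsilon$ for $R$-almost every $p$. By (2.1) the scheme is $\varepsilon$-optimal. Since $\varepsilon$ is arbitrary, we also obtain

$$U(k,R)=\int u(k,p\vee\lambda)\,R(dp).\tag{3.2}$$

(c) Now $R([0,\lambda))>0$ and $R([\frac12,1])>0$. By (3.2) and Lemma 2.1, an optimal strategy would have $w(p)=u(k,p\vee\lambda)$ for $R$-almost every $p$.

Always pulling $\mathcal L$ violates this equality for every $p\ge\frac12$. Any other strategy pulls $\mathcal R$ after some finite, possibly empty, history of pulls of $\mathcal L$, and this history has positive probability whatever the value of $\rho$. Given $\rho=p<\lambda$, formula (2.3) shows that $u(k_n,\lambda)$ is a supermartingale whose expectation drops strictly at that stage. Hence

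$$w(p)\le\lim_n E[u(k_n,\lambda)\mid\rho=p]<u(k,\lambda).$$

So the equality fails for every $p<\lambda$. ∎

This completes the characterization. It remains to describe the form of the schemes.

**THEOREM 3.3.** *The schemes in Theorems 3.1 and 3.2 can be chosen so that, for each $R$, the set $\{k:\Psi(k,R)=\mathcal R\}$ is an interval, and so that this interval is empty or unbounded when $G-g=\infty$.*

**PROOF.** The constant rules and the threshold rule above have this form. Elsewhere we were in case (iii) or (iv) and could choose any conserving arm. There, choose $\mathcal R$ whenever it is conserving. For fixed $R$, the set in question is then the zero set of $\Delta=U-\mathcal RU\ge0$, regarded as a function of the fortune.

Let $g+1<j<G-1$. From $j$, one pull of each arm gives the same distribution of fortune and posterior in either order, so $\mathcal{RL}U=\mathcal{LR}U$ at $j$. If $\Delta(j)>0$, then $U=\mathcal LU$ at $j$. Since $U\ge\mathcal LU$ at all interior fortunes, we have at $j$

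$$\Delta=\mathcal LU-\mathcal RU\le\mathcal LU-\mathcal{RL}U=\mathcal L\Delta.$$

The inequality $\Delta\le\mathcal L\Delta$ is trivial if $\Delta(j)=0$. Thus in both cases

$$(1-\lambda)[\Delta(j)-\Delta(j-1)]\le\lambda[\Delta(j+1)-\Delta(j)].$$

So a positive increment of $\Delta$ is followed only by positive increments, and a negative one is preceded only by negative ones. In particular $\Delta$ cannot be positive between two zeros, and its zero set is an interval.

In case (iii) with $G=\infty$, pulling $\mathcal R$ once and $\mathcal L$ thereafter shows that $\Delta(j)\le1-u(j-1,\lambda)$, which tends to $0$ as $j\to\infty$. So no increment is positive, and the zero set is empty or unbounded above.

In case (iv), always pulling $\mathcal R$ shows that $\mathcal RU(j,R)\ge\int u(j,p)\,R(dp)$. With (2.1) this gives $\Delta(j)\le u(j,\lambda)$, which tends to $0$ as $j\to-\infty$. So no increment is negative, and the zero set is empty or unbounded below. ∎
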